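# Efficient Minimax Detection of Subgraphs of Given Conductance on Every Bounded-Degree Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

An outbreak or an intrusion raises the observations on an unknown subgraph of a network. Qian and Saligrama proposed to describe this subgraph by its size $K$ and internal conductance $\Phi$, and analyzed a convex test on 1-D and 2-D lattices. We solve the problem on every graph of bounded degree and for all $K$ and $\Phi$, up to polylogarithmic factors in the signal strength and in these two parameters. The minimax threshold is an isoperimetric constant, determined by the $\ell_1$- and $\ell_2$-conductances of fractional subgraphs. It is attained by a single scan statistic whose windows are computed in polynomial time from the graph alone. The matching lower bound rounds a fractional subgraph to a random well-connected subgraph that no test can detect. Under the planted clique conjecture, efficient tests must lose a power of the maximum degree, so the degree restriction cannot be dropped.

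## 1 Introduction

In many surveillance problems one observation is attached to each node of a graph, and the task is to decide whether some group of nodes has elevated values. Consider case counts on a map of counties. An outbreak occupies a contiguous region, which may be round, thin or full of holes. Qian and Saligrama [1] measured this range of shapes by internal conductance, a notion that makes sense on any graph. Their work raises two questions. What determines the weakest detectable signal on a general graph, given the size and conductance of the region? Can an efficient test detect it?

We answer both questions for graphs of bounded degree, up to polylogarithmic factors. The threshold is a variational quantity $\beta(K,\Phi)$, defined in Section 2. It involves internal conductance and a second conductance in which sets are measured by an $\ell_2$ norm. The test is an ordinary scan statistic, and its windows are the constraints that prove a certain linear program infeasible. It needs no knowledge of size, conductance or location. Both answers hold for each individual graph, with no assumption of symmetry or volume growth.

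**Related Work:** The closest work is [1]. It gives the rate $1/(K\Phi)$, up to logarithms, for 1-D and 2-D lattices with a known anchor node. Its fully agnostic test is guaranteed only for signals that grow with the graph. Faster solvers for that relaxation appear in [2]. Minimax rates for paths, bands and clusters are known on lattices and regular trees [3, 4, 5]. For general classes of sets there are lower bounds in terms of the overlap of two random members [6], and these are tight under regularity conditions [7]. They supply neither a least favorable prior nor an efficient test for our classes. Efficient tests on general graphs are known for sets with small outer boundary [8], a different constraint. Computational gaps are known, conditionally, for submatrices [9, 10] and for cliques and thick paths in the complete graph [11]. We know of no earlier result that determines the threshold for conductance classes on general graphs, even with unlimited computation.

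Our proofs borrow several ideas. Unpredictable paths were introduced in [12] and used for detection lower bounds in [3]. Refreshing a path at geometrically spaced time scales comes from [13], and walks that carry a sign come from [14]. Building expanders from single-commodity flows is the idea of [15]. We also use standard expander decomposition and pruning arguments, as in [16].

## 2 Problem Formulation

Let $G=(V,E)$ have $n\ge3$ nodes and maximum degree at most $\Delta$, where $2\le\Delta\le n$. The letter $C$ denotes absolute constants. We write $a\lesssim b$ if $a\le(\Delta\log n)^C\,b$, coordinatewise for vectors.

We observe $x=(x_v)_{v\in V}$, drawn from $\mathbb P_0$ under the null and from $\mathbb P_S$ for some $S$ in a class $\Lambda$ under the alternative. The risk of a test $T$ is
$$\mathrm{Risk}(T)=\mathbb P_0(T=1)+\max_{S\in\Lambda}\mathbb P_S(T=0).$$

### 2.1 Statistical Models & Subgraph Classes

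The observations are independent. Under $\mathbb P_S$ they follow one of two models:
$$\text{Gaussian: } x_v\sim\mathcal N(\mu\mathbf 1_S(v),1),\qquad \text{Poisson: } x_v\sim\mathrm{Pois}(1+\mu\mathbf 1_S(v)).$$
The null corresponds to $\mu=0$.

**Definition 1 (Internal Conductance [1]).** For nonempty $S\subseteq V$, let
$$\phi(S)=\min_{A\subset S,\ 0<|A|\le|S|/2}\frac{|E(A,S\setminus A)|}{|A|},\qquad \mathcal C(K,\Phi)=\{S:\ |S|\ge K,\ \phi(S)\ge\Phi\}.$$
The threshold $\mu^*(K,\Phi)$ is the infimum of those $\mu>0$ for which some test has risk at most $1/2$ on $\mathcal C(K,\Phi)$.

Throughout, $\Phi>0$, and a minimum over the empty set is $+\infty$. A connected set has $\phi(S)\ge2/|S|$.

A *fractional subgraph* is a nonzero vector $p\in[0,1]^V$. Write $p_A=p\mathbf 1_A$ and $p(A)=\|p_A\|_1$. Give the edge $uv$ capacity $\min(p_u,p_v)$, and let $c_p(A)$ be the total capacity between $A$ and $A^c$.

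**Definition 2 (Isoperimetric Threshold).** For $q=1,2$, let
$$\phi_q(p)=\min_{A:\ 0<p(A)\le p(V)/2}\frac{c_p(A)}{\|p_A\|_q}.$$
For $K\ge1/2$, with $\sup\emptyset=0$, let
$$\beta(K,\Phi)=\sup\Big\{\min\big(\phi_2(p),\,1/\|p\|_2\big):\ \|p\|_1\ge K,\ \phi_1(p)\ge\Phi\Big\}.$$

Note that $\phi_1(\mathbf 1_S)=\phi(S)$. One can think of $p_v$ as the probability that a random anomaly contains $v$. Then $\|p\|_2^2$ is the expected overlap of two independent anomalies. A large $\phi_2(p)$ expresses that the anomaly remains spread out even when it is known to enter a given region.

## 3 Convex Programming

We use a convex program to design the test before any data are seen. The program of [1] has one matrix for each anchor node. We tie these matrices into one symmetric array, in the manner of the Sherali–Adams hierarchy, and express connectivity by flows.

There is a variable $y_I\ge0$ for each $I\subseteq V$ with $1\le|I|\le3$. It stands for $\mathbf 1\{I\subseteq S\}$. Write $y_{abc}=y_{\{a,b,c\}}$, with repeated indices allowed. The program $\mathrm{LP}(k,\Phi,\sigma)$ has four groups of constraints.

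1. *Size.* $\sum_ay_a=k$, and $y_{abc}\le y_{ab}$ and $\sum_cy_{abc}=k\,y_{ab}$ for all indices.
2. *Connectivity.* For all $a\ne b$, the edge capacities $\min(y_{abu},y_{abv})$ admit a flow of value $y_{ab}$ from $a$ to $b$.
3. *Conductance.* For each $a$, the edge capacities $\min(y_{au},y_{av})$ admit a multicommodity flow sending $\Phi\,y_{abc}/(C_0k\lceil\log n\rceil)$ from $b$ to $c$ for all $b,c$. Here $C_0$ is a large integer constant.
4. *Spread.* $\sum_{c\in W}y_{abc}\le\sigma\lceil\sqrt{|W|}\,\rceil\,y_{ab}$ for all $a,b$ and all nonempty $W\subseteq V$.

Groups 1–3 have a linear description of polynomial size. A violated constraint of group 4 can be found by sorting. So in polynomial time the ellipsoid method [17] either finds a feasible point, or returns polynomially many spread constraints that are inconsistent with groups 1–3.

We run it for every $2\le k\le n$ and all powers of two $\Phi\in[1/k,n]$ and $\sigma\in[1/2,2n]$. Let $\mathcal W$ consist of the singletons and all sets $W$ in the returned constraints. This family of *windows* depends only on $G$, and $|\mathcal W|\le n^C$.

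**Theorem 1.** *For every graph, every $K\ge1$ and $\Phi>0$, and every $S\in\mathcal C(K,\Phi)$,*
$$\max_{W\in\mathcal W}\frac{|S\cap W|}{\sqrt{|W|}}\ \ge\ \frac{1}{C(\log n)^{5/2}\ \beta\big(K/2,\ \Phi/(C\log^2n)\big)}.$$

The idea is that a true set satisfies groups 1–3. If the program is infeasible, the set must therefore meet a returned window heavily. If the program is feasible, we extract a fractional subgraph showing that $\beta$ is large. All proofs are in the Appendix.

**Scan Test:** Reject the null if
$$\max_{W\in\mathcal W}\ \frac1{\sqrt{|W|}}\sum_{v\in W}(x_v-\mathbb E_0x_v)\ >\ C_1\log n,\tag{1}$$
where $C_1$ is a large absolute constant.

## 4 Analysis

The analysis has two parts, an upper bound for the scan and a lower bound for all tests. Theorems 2–4 hold in both the Gaussian and the Poisson model.

**Theorem 2 (Separability).** *For every graph and all $K\ge1$ and $\Phi>0$, the test (1) has risk at most $1/n$ on $\mathcal C(K,\Phi)$ whenever*
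$$\mu\ge C(\log n)^{7/2}\,\beta\big(K/2,\ \Phi/(C\log^2n)\big).$$

**Theorem 3 (Inseparability).** *Let $L=(\Delta\log n)^C$ for a large absolute constant $C$. For every graph and all $K\ge1/2$ and $\Phi>0$ with $\beta(K,\Phi)>0$, every test has risk at least $1-L\mu/\beta(K,\Phi)$ on $\mathcal C(K/L,\Phi/L)$.*

Theorem 3 is the harder part. Its prior must be unpredictable at every scale, and must also close up enough cycles to have large conductance. We construct a walk that follows a prescribed flow while its position is reshuffled at every dyadic time scale. Each shuffle is built from shorter walks of the same kind. Pieces of these walks then serve as the nodes and edges of a random expander.

Let $\mu_{\rm scan}(K,\Phi)$ be the signal strength above which (1) has risk at most $1/n$. Combining the two theorems and enlarging $L$ gives the main result.

**Theorem 4 (Efficient Minimax Detection).** *With $L=(\Delta\log n)^C$, on every graph and simultaneously for all $K\ge1$ and $\Phi>0$,*
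$$\mu^*(K,\Phi)\ \le\ \mu_{\rm scan}(K,\Phi)\ \le\ C(\log n)^{7/2}\beta\Big(\frac K2,\frac{\Phi}{C\log^2n}\Big)\ \le\ L\,\mu^*\Big(\frac KL,\frac\Phi L\Big).$$

Thus the scan is compared with the best test for a slightly larger class. We do not remove this slack for every $(K,\Phi)$, but it can matter only at a few scales. If $\mathcal C(K,\Phi)$ is nonempty, the numbers $\mu^*(K/L^j,\Phi/L^j)$ are nondecreasing in $j$ and lie between $1/(2\sqrt n)$ and $C\log n$. Hence for any $t\ge1$, we have $\mu_{\rm scan}\le L^{t+1}\mu^*$ on the *same* class $\mathcal C(K/L^j,\Phi/L^j)$ for all but $O(\log n/(t\log L))$ values of $j$. We have not optimized the exponents or the running time.

**Large Degree:** The factor $L$ is $n^{o(1)}$ whenever $\Delta=n^{o(1)}$. Its polynomial dependence on $\Delta$ is unavoidable for efficient tests.

**Theorem 5.** *Assume the planted clique conjecture in the form used in [10]. There is a sequence of graphs with $\Delta\to\infty$, and of parameters $(K,\Phi,\mu)$ in the Gaussian model, such that*
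$$\mu\ge L\,\mu^*(K/L,\Phi/L)\quad\text{for } L=\Delta^{1/100},$$
*and yet every randomized polynomial-time test has risk at least $1-o(1)$ on $\mathcal C(K,\Phi)$.*

## 5 Examples

In this section $\approx$ hides polylogarithmic factors, and $\ll$ means smaller by a sufficiently large polylogarithmic factor. Scanning singletons always gives $\mu^*\lesssim1$.

**Lattices.** Take the grid of side $N$ in fixed dimension $d\ge2$, with $\Phi\ge1/N$ and $1\le K\ll\Phi^{-d}$. Then
$$\mu^*(K,\Phi)\approx\min\{1,\ 1/(K\Phi^{d/2})\}.$$
For the upper bound, a member of the class has diameter $O(\Phi^{-1}\log n)$, so we can scan cubes of that side. For the lower bound, let $p$ be constant with total mass $KL$ on a cube of side proportional to $1/(L\Phi)$. The isoperimetric inequality of the cube gives $\phi_1(p)\ge L\Phi$ and $\phi_2(p)=\Omega(1)$, and Theorem 3 applies. The case $d=2$ recovers the rate of [1].

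**Expanders.** If $G$ is a bounded-degree expander, $K\ll n$ and $\Phi\ll1$, then $\mu^*\approx\min\{1,\sqrt n/K\}$. A constant $p$ gives the lower bound, and the total sum gives the upper bound. Here the threshold does not depend on $\Phi$.

**Trees.** On the complete binary tree take $p_v=2^{-\mathrm{depth}(v)/2}$, so that $\|p\|_1\approx\sqrt n$ and $\|p\|_2\approx1$. The side of a cut that misses the root is covered by the subtrees below the cut edges. This gives $\phi_1(p)\gtrsim n^{-1/2}$ and $\phi_2(p)\gtrsim1$. Hence $\mu^*\approx1$ for $K\ll\sqrt n$ and $\Phi\ll n^{-1/2}$. Any $p$ of mass $K$ that is constant on its support has $\phi_2(p)=O(K^{-1/2})$, so nonconstant weights are essential in Definition 2.

## Appendix: Proofs of Theorems

A *demand* is a function $D\ge0$ on $V\times V$. It is *routable with congestion $R$* if one can send $D(u,v)$ from $u$ to $v$, for all pairs at once, within $R$ times the edge capacities. For a semimetric $d$, put $D[d]=\sum_{u,v}D(u,v)d(u,v)$. For $\theta:V\to\mathbb R$, put $d_\theta(u,v)=|\theta(u)-\theta(v)|$. We use three known results.

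- **(LR)** Leighton–Rao [18]. In a $k$-node graph with unit capacities and conductance at least $\Phi$, the uniform demand $\Phi/k$ is routable with congestion $O(\log k)$.
- **(R)** Räcke [19]. For any edge capacities there are trees $T_i$ with leaf set $V$, and convex weights $w_i$, with the following property. Suppose that, across each cut induced by an edge of $T_i$, the demand $D_i$ is at most the capacity of that cut in $G$. Then $\sum_iw_iD_i$ is routable in $G$ with congestion $O(\log n)$.
- **(B)** Bourgain; see [20]. For every semimetric $d$ on $V$ there is a random $\theta$ with $d_\theta\le d$ always and $\mathbb E\,d_\theta\ge d/(C\log n)$.

**Lemma 6 (Pruning).** *Let $\|p\|_1=k$ and $\psi>0$. Suppose $c_p(A)>2\psi k$ whenever $k/4\le p(A)\le3k/4$. Then some $U\subseteq V$ satisfies*
$$p(U)\ge3k/4,\quad\phi_1(p_U)\ge\psi,\quad\phi_2(p_U)\ge\phi_2(p)/2,\quad \min_{v\in U}p_v\ge\min(\psi,1)k/n^3.$$

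*Proof.* Start with the set $Z$ of nodes lighter than $\min(\psi,1)k/n^3$. Then $p(Z)<k/4$ and $c_p(Z)\le\psi k$. Let $U=V\setminus Z$. As long as some $A\subset U$ with $0<p(A)\le p(U)/2$ violates one of the two required conductance bounds for $p_U$, move $A$ to $Z$.

If $A$ violates the $\ell_2$ bound, less than half of $c_p(A)$ leads to $U\setminus A$, so the move decreases $c_p(Z)$. Otherwise the move increases $c_p(Z)$ by at most $\psi p(A)$. Hence $c_p(Z)\le2\psi k$ throughout. If $p(Z)$ ever reached $k/4$, it would at that moment be at most $5k/8$, contradicting the hypothesis. ∎

### Proof of Theorem 1

If $|S|=1$, use the singleton window and $p=\mathbf 1_S$. Otherwise let $k=|S|$. Since $\beta$ is nonincreasing in both arguments, we may take $K=k$ and let $\Phi$ be the power of two in $(\phi(S)/2,\phi(S)]$. Then $\Phi k\ge1$.

The point $y_I=\mathbf 1\{I\subseteq S\}$ satisfies groups 1–3, by (LR). It satisfies group 4 when $\sigma\ge\sqrt k$. For $\sigma=1/2$ the program is infeasible, as $a=b$ and $W=\{a\}$ show. Let $\sigma$ be the least power of two for which it is feasible. The point given by $S$ violates a constraint returned at $\sigma/2$. So some $W\in\mathcal W$ has $|S\cap W|>\frac\sigma2\sqrt{|W|}$, and it remains to prove
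$$\beta\big(k/2,\ \Phi/(C\log^2n)\big)\ge1/(C\sigma\log^{5/2}n).\tag{2}$$

Let $y$ be feasible at $\sigma$. By group 4, the $j$-th largest entry of $(y_{abc})_c$ is at most $2\sigma y_{ab}/\sqrt j$. Therefore
$$\|(y_{abc})_c\|_2\le\sigma'y_{ab},\qquad\sigma'=C\sigma\sqrt{\log n}.\tag{3}$$

*Choosing anchors.* The measure $\gamma(a,b,c)=y_{abc}/k^2$ on $V^3$ is symmetric, with marginal $(y_a)$. Write $y(A)=\sum_{a\in A}y_a$, and let $\epsilon=1/(30\log_2n)$. Starting from the partition $\{V\}$, split a part $U$ into $A$ and $U\setminus A$ whenever
$$\gamma(U,A,U\setminus A)<\epsilon\min\{y(A),y(U\setminus A)\}.$$
By symmetry, this split separates triples of mass at most $3\gamma(U,A,U\setminus A)$. Charge it to the side with fewer nodes. Each node is charged at most $\log_2n$ times, so the total separated mass is at most $y(V)/10$. Hence some final part $U$ has $\gamma(U,U,U)\ge0.9\,y(U)>0$.

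Define
$$p_v=\frac1{y(U)}\sum_{a\in U}y_{av},\qquad\nu(A)=\frac{y(A\cap U)}{y(U)}.$$
Then $p\in[0,1]^V$, $\|p\|_1=k$ and $\|p\|_2\le\sigma'$. The probability measures $p/k$ and $\nu$ both dominate the measure $A\mapsto\gamma(U,A\cap U,U)/y(U)$, which has mass at least $0.9$. Thus
$$|p(A)/k-\nu(A)|\le0.1\quad\text{for all }A.\tag{4}$$

*Two cut inequalities.* Let $\partial A$ be the set of edges leaving $A$, and let $c^a(A)=\sum_{uv\in\partial A}\min(y_{au},y_{av})$. Then $c_p(A)\ge\sum_{a\in U}c^a(A)/y(U)$. Group 3 and the stopping rule give
$$c_p(A)\ge\frac{\Phi k\,\gamma(U,A,A^c)}{C_0\lceil\log n\rceil\,y(U)}\ge\chi\min\{\nu(A),1-\nu(A)\},\qquad\chi=\frac{\Phi k}{C\log^2n}.\tag{5}$$

For $a\notin A$ and $b\in A$, group 2 gives $y_{ab}\le\sum_{uv\in\partial A}\min(y_{abu},y_{abv})$. Take the $\ell_2$ norm over $b$, and apply (3) to the pairs $(a,u)$ and $(a,v)$. This gives $\|(y_{ab})_{b\in A}\|_2\le\sigma'c^a(A)$. For $a\in A$ the same norm is at most $\sigma'y_a$. Summing over $a\in U$,
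$$\|p_A\|_2\le\sigma'\big(c_p(A)+\nu(A)\big).\tag{6}$$

If $p(A)\le k/2$, then $\nu(A)\le0.6$ by (4), so $\nu(A)\le1.5\,c_p(A)/\chi$ by (5). Since $\Phi k\ge1$, (6) gives $\phi_2(p)\ge1/(C\sigma'\log^2n)$. If $k/4\le p(A)\le3k/4$, then (4) and (5) give $c_p(A)\ge0.15\chi$. Lemma 6 with $\psi=0.07\chi/k$ now yields (2). ∎

### Proof of Theorem 2

Under the null, each normalized window sum exceeds $t\ge1$ with probability at most $e^{-t/4}$ in both models, by Bernstein's inequality. For large $C_1$, a union bound makes the Type I error at most $1/(2n)$.

Under $\mathbb P_S$, Theorem 1 gives a window whose normalized sum has mean $M\ge2C_1\log n$. Its variance is at most $1+M$. Gaussian and Poisson lower tails are sub-Gaussian with their own variance. So the Type II error is at most $\exp(-M^2/(8+8M))\le1/(2n)$. ∎

### Proof of Theorem 3

We need two general lemmas. The first passes from single-commodity to multicommodity routing.

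**Lemma 7.** *Let $D$ be a demand and $\mathcal H$ a family of nonnegative functions on $V\times V$. Suppose that for every $\theta$ some $H\in\mathcal H$ has $H[d_\theta]\ge D[d_\theta]$. Then a convex combination $H$ of at most $n^2+1$ members of $\mathcal H$ satisfies $H[d]\ge D[d]/(C\log n)$ for all semimetrics $d$. Consequently $D$ is routable with congestion $C\log n$ in the complete graph with capacities $H(u,v)+H(v,u)$.*

*Proof.* By (B), for each $d$ some $H\in\mathcal H$ has $H[d]\ge D[d]/(C\log n)$. The cone of semimetrics has finitely many extreme rays. Normalize those with $D[d]>0$ so that $D[d]=1$. The minimax theorem, applied to these rays against $\mathcal H$, gives one convex combination that works for all of them after doubling $C$. Carathéodory's theorem bounds its support. The last assertion is linear programming duality for multicommodity flows. ∎

The second lemma controls overlaps. Let $\mathcal Q$ be a finite set of nonnegative unit vectors in $\mathbb R^V$. Let $\mathcal Q^\circ$ be the set of $g\ge0$ with $\langle g,q\rangle\le1$ for all $q\in\mathcal Q$. It contains every nonnegative unit vector. For a random vector $Y\ge0$, define
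$$\|Y\|_{\mathcal Q}=\inf\{t>0:\ \mathbb E\,e^{\langle g,Y\rangle/t}\le2\ \text{ for all }g\in\mathcal Q^\circ\}.$$
This quantity is monotone and subadditive, and upper bounds on it are preserved by mixtures.

**Lemma 8.**

(a) *If $M\ge2$ and $\mathbb Ee^{\langle g,Y\rangle/t}\le M$ on $\mathcal Q^\circ$, then $\|Y\|_{\mathcal Q}\le t\log_2M$.*

(b) *Let $Y_1,\dots,Y_r$ be independent, with $r\le n$. Suppose $\|Y_i\|_{\mathcal Q}\le t$ for all $i$, and $\langle g,\sum_i\mathbb EY_i\rangle\le t$ on $\mathcal Q^\circ$. Then $\|\sum_iY_i\|_{\mathcal Q}\le Ct\log n$.*

(c) *If a random member $S$ of a class has $\|\mathbf 1_S\|_{\mathcal Q}\le t$, then every test has risk at least $1-\mu t\sqrt{\log(4|\mathcal Q|)}$ on that class.*

*Proof.* Part (a) is Jensen's inequality.

For (b), let $Z_i=\langle g,Y_i\rangle$ and $u=t\log(2en)$. Splitting at $Z_i=u$ gives
$$\mathbb Ee^{Z_i/u}\le1+2\mathbb EZ_i/u+2e^{1-u/t}=1+2\mathbb EZ_i/u+1/n.$$
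The product over $i$ is at most $e^3$, and (a) applies.

For (c), let $u=t\log(4|\mathcal Q|)$. Since $\mathcal Q\subseteq\mathcal Q^\circ$, a union bound shows that $\mathbf 1_S/u\in\mathcal Q^\circ$ with probability at least $1/2$. Take as prior the law of $S$ conditioned on this event. For independent draws $S,S'$ from this prior, the choice $g=\mathbf 1_{S'}/u$ gives $\mathbb Ee^{|S\cap S'|/(tu)}\le4$.

In both models the likelihood ratio of the mixture has null second moment $\mathbb Ee^{\mu^2|S\cap S'|}$. We may assume $\epsilon=\mu^2tu\le1$. The second moment is then at most $4^\epsilon\le1+3\epsilon$. So the total variation distance to the null is at most $\sqrt\epsilon$. ∎

#### Normalization

Fix $p$ with $k=\|p\|_1\ge K$ and $\phi_1(p)\ge\Phi$. Let $\mu_0=\min(\phi_2(p),1/\|p\|_2)$. It suffices to prove the bound $1-L\mu/\mu_0$. The support of $p$ is connected, and $\phi_1\le\phi_2\le\sqrt n\,\phi_1$. If the support has two or more nodes, its lightest node shows that $\phi_2\le\Delta$. If it has one node, then $\mu_0\le2$. So $\mu_0\le\Delta$ in all cases.

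A single alternative $S$ forces risk at least $1-\mu\sqrt{|S|}$. This settles two cases. If $k\le4\Delta$, use a singleton. If $\phi_1(p)<1/n$, then $\mu_0\le n^{-1/2}$, and we use the support of $p$.

In the remaining case, apply Lemma 6 with $\psi=\phi_1(p)/9$ and discard the nodes outside $U$. After renaming $p$, $k$, $V$ and $\Phi$, we have
$$k\ge2\Delta,\quad p_v\ge\eta:=n^{-5},\quad\Phi\le\phi_1(p)\le\Delta,\quad\phi_2(p)\ge1/\sigma,\quad\|p\|_2\le\sigma,$$
where $\sigma=\lceil2/\mu_0\rceil\le2n$. Also $\sigma\lesssim1/\mu_0$. By Lemma 8(c), it suffices to construct a random set $S$ and a list $\mathcal Q$ with
$$|S|\gtrsim k,\qquad\phi(S)\gtrsim\Phi,\qquad\|\mathbf 1_S\|_{\mathcal Q}\lesssim\sigma,\qquad|\mathcal Q|\le n^C.\tag{7}$$

The set will be made of about $h$ connected pieces of size about $\ell$. Put
$$h=\max\Big\{1,\Big\lfloor\frac{\Phi k}{2\Delta^2}\Big\rfloor\Big\},\quad\ell=\Big\lfloor\frac k{2\Delta h}\Big\rfloor\ge1,\quad s=\min(\ell,\sigma^2),\quad b=\lfloor\ell/s\rfloor.$$
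Then $k/(8\Delta h)\le sb\le k/(2\Delta h)$.

Partition $V$ into connected *patches* with between $s$ and $\Delta s$ nodes. To do so, repeatedly detach a lowest subtree with at least $s$ nodes from a rooted spanning tree, and add any remainder to an adjacent patch. Let $B(v)$ be the patch containing $v$.

#### The walk

Call $\pi(v)=p_v^2$ the *area* of $v$. Densities and their norms $\|\cdot\|_\pi$ are taken in $L^2(\pi)$, or in $L^2(\pi\otimes\text{uniform})$ when signs are present.

A *current* is an antisymmetric function $f$ on the edges with $|f(u,v)|\le\min(p_u,p_v)$. Its net inflow is $z(v)=\sum_uf(u,v)$. A current defines a Markov chain on pairs $(u,\xi)\in V\times\{\pm1\}$. In one *tick*, of length $\delta=\eta/(3\Delta)$, at most one of the following happens:

- a *jump* to a neighbor $v$, with probability $\delta(\xi f(u,v))_+/\pi(u)$;
- a *flip* of the sign $\xi$, with probability $\delta(\xi z(u))_+/\pi(u)$;
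- a *mark*, which leaves the state unchanged, with probability $\delta/(|B(u)|p_u)$.

These probabilities sum to at most one. The measure $\pi\otimes\text{uniform}$ is invariant: at $(u,\xi)$, the net inflow from jumps and the net outflow from flips both equal $\delta\xi z(u)/2$.

The *count vector* $Y$ of a trajectory gains $\mathbf 1_{\{u,v\}}$ at each jump from $u$ to $v$, and $\mathbf 1_{B(u)}$ at each mark at $u$. Its support is connected. If the position has density $\rho$, the mean gain in one tick is at most $\delta\,\mathsf T(\rho p)$. Here $\mathsf T$ is the sum of $\Delta$ times the identity, the adjacency matrix, and averaging over patches. Its norm on $\ell_1$, $\ell_2$ and $\ell_\infty$ is at most $3\Delta$. Put $\hat p=\mathsf Tp$.

Let $\alpha_j=2^j\eta$ for $0\le j\le J$, where $J=O(\log n)$ is the largest index with $\alpha_J\le\|p\|_2$. For sufficiently large integers $\lambda=O(\log n)$ and $m=O(\log^3n)$, depending only on $n$, put
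$$R_j=\lambda\sigma\alpha_j,\qquad r_j=m(J+2)R_j.$$
We define runs and shuffles together.

- A *run* with current $f$ and length $t\le r_J$, a multiple of $\delta$, draws a uniform sign of its own and performs $t/\delta$ ticks. Whenever its own clock reaches a positive multiple of $r_j$, it pauses while the shuffle $M_j$ moves the position. Its sign and clock are frozen during the pause. Shuffles that are due together are performed in increasing order of $j$.
- The *shuffle* $M_j$ consists of $m$ independent steps. With probability $1/2$ a step does nothing. Otherwise it performs a run of length at most $R_j$, whose current and length are drawn from a fixed law with at most $n^2+1$ atoms. Lemma 9 chooses this law.

Since $R_j<r_j$, the shuffle $M_j$ uses only shuffles of lower level. So the definition is not circular, and by induction all runs and shuffles preserve $\pi$. The *duration* of a trajectory is the total length of its ticks, including those inside shuffles. Count vectors also include these ticks. We record two properties.

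**(W1)** The shuffle $M_j$ has duration at most $r_j$, and a run of length $t$ has duration at most $(J+2)t$. Indeed, by induction the run lasts at most $t+\sum_i\lfloor t/r_i\rfloor r_i$, so $M_j$ lasts at most $m(J+2)R_j$.

**(W2)** Suppose the state of a run has density $\rho$ at a moment when none of its shuffles is in progress. Then the mean count during a following stretch of duration at most $t$ has Euclidean norm at most $3\Delta t\|\rho\|_\pi$.

To see this, condition on the later choices of steps, which do not depend on the position. The position and the signs then evolve by ticks, by adding uniform signs, and by dropping signs. These operations preserve the reference measure, so they do not increase the $L^2$ norm of a density. For the density $\rho'$ of the position we have $\|\rho'p\|_2=\|\rho'\|_\pi$, and the bound for one tick gives (W2).

Currents will be obtained from demands. Let $D$ be symmetric and routable with congestion $R$ in the capacities of $p$. Given $\theta$, keep the commodities $(u,v)$ with $\theta(u)<\theta(v)$, add their flows, and divide by $R$. The result is a current with
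$$|z(v)|\le D(v,V)/R,\qquad\langle z,\theta\rangle=D[d_\theta]/(2R).\tag{8}$$

**Lemma 9 (Shuffles).** *The shuffles can be chosen so that, from any starting node, the endpoint of $M_j$ has density $\rho$ with $\|\rho\|_\pi^2\le5/\alpha_j^2$.*

*Proof.* Suppose the lower levels have been chosen. Write $a=\alpha_j^2\le\pi(V)$ and $R=R_j$.

*Step 1: a demand that spreads mass.* Apply (R) to the capacities of $p$. Order the leaves of $T_i$ depth first, so that each tree edge cuts off an interval $A$. Divide the leaves into consecutive groups, closing a group as soon as its area reaches $a$. Add any remainder to the last group. Each group then contains a node whose removal leaves area less than $2a$.

For $u,v$ in the same group $\Gamma$, put $D_i(u,v)=\pi(u)\pi(v)/\pi(\Gamma)$, and put $D_i=0$ elsewhere. An interval $A$ splits at most two groups, so
$$D_i(A,A^c)\le\min\{4a,\pi(A),\pi(A^c)\}\le2\sqrt a\,\min\{\|p_A\|_2,\|p_{A^c}\|_2\}\le2\sigma\sqrt a\;c_p(A).$$
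Hence $D=\sum_iw_iD_i$ is routable with congestion $R$, by the choice of $\lambda$. It is symmetric, has row sums $\pi$, and satisfies $D(u,v)\le\pi(u)\pi(v)/a$.

*Step 2: runs move at least as far.* Fix $\theta$, and take the run of length $R$ with the current (8). Start it from the measure $\pi$, and write $\mathbb E_\pi$ for the resulting unnormalized integral. Let $(X_t,\xi_t)$ be its state at own time $t$, after any shuffles due then. This state always has distribution $\pi\otimes\text{uniform}$.

Given the past, the mean of $\xi_{t+\delta}-\xi_t$ is $\delta I_t$, where
$$I_t=-2\xi_t\,(\xi_tz(X_t))_+/\pi(X_t).$$
We have $|I_t|\le2/R$ by (8). Stationarity gives $\mathbb E_\pi[\theta(X_t)I_t]=-\langle z,\theta\rangle$ and $\mathbb E_\pi[\theta(X_t)\xi_t]=0$. Therefore, summing over ticks,
$$\mathbb E_\pi[(\theta(X_0)-\theta(X_R))\xi_R]=\sum_{t<R}\delta\,\mathbb E_\pi[\theta(X_0)I_t]=-R\langle z,\theta\rangle+\sum_{t<R}\delta\,\mathbb E_\pi[(\theta(X_0)-\theta(X_t))I_t].$$
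Let $H_t$ be the joint measure of $(X_0,X_t)$. The identity yields
$$\tfrac12D[d_\theta]=R\langle z,\theta\rangle\le3\max_{t\le R}H_t[d_\theta].$$

Apply Lemma 7 to $D/6$. It gives a mixture of at most $n^2+1$ runs, each of length at most $R$, which we take as the law in the definition of $M_j$. Its endpoint measure $H$ has both marginals equal to $\pi$. If $\pi(A)\le a/2$, then $D(A,A^c)\ge\pi(A)/2$. Taking $d=d_{\mathbf 1_A}$ gives
$$H(A,A^c)=H(A^c,A)\ge\kappa\,\pi(A),\qquad\kappa=1/(C\log n).\tag{9}$$

*Step 3: iteration.* Let $\mathcal E(g)=\frac12\sum H(u,v)(g_u-g_v)^2$. Suppose $g\ge0$ has support of area at most $a/2$. Applying (9) to the level sets of $g^2$, and then Cauchy–Schwarz, gives
$$\kappa\|g\|_\pi^2\le\tfrac12\sum H(u,v)|g_u^2-g_v^2|\le\sqrt{2\mathcal E(g)}\,\|g\|_\pi.$$
For a probability density $\rho$, take $g=(\rho-2/a)_+$. Then $\mathcal E(\rho)\ge\mathcal E(g)\ge\frac{\kappa^2}2(\|\rho\|_\pi^2-4/a)$.

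One step of $M_j$ replaces $\rho$ by $(\rho+P\rho)/2$, where $P$ is a contraction with $\langle\rho,P\rho\rangle_\pi=\|\rho\|_\pi^2-\mathcal E(\rho)$. So it lowers $\|\rho\|_\pi^2$ by at least $\mathcal E(\rho)/2$. Initially $\|\rho\|_\pi^2\le\eta^{-2}$. After $m$ steps,
$$\|\rho\|_\pi^2\le4/a+(1-\kappa^2/4)^m\eta^{-2}\le5/a,$$
by the choice of $m$ and because $a\le n$. ∎

**Lemma 10 (Runs are unpredictable).** *Given polynomially many runs, there is a list $\mathcal Q$ of size $n^{O(1)}$ such that the count vector of each run, from any start, satisfies $\|Y\|_{\mathcal Q}\lesssim\sigma$.*

*Proof.* A *checkpoint* of a run is a moment just before one of its own ticks. The mean count $q$ from a checkpoint to the end of that run depends only on the current, the length, the clock and the state. We first show that $\|q\|_2\lesssim\sigma$.

Let $\tau_j$ be the end of this run's first level-$j$ shuffle after the checkpoint, or the end of the run if there is none. Then $\tau_0\le\dots\le\tau_J$, and $\tau_J$ is the end of the run. Up to $\tau_j$, at most $r_j$ own time passes and no shuffle of higher level occurs. By (W1), this stretch has duration at most $(J+2)r_j$.

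At the checkpoint the state has density of norm at most $\sqrt2/\alpha_0$. After a level-$(j-1)$ shuffle, the norm is at most $\sqrt{10}/\alpha_{j-1}$ by Lemma 9. Applying (W2) to each successive stretch gives
$$\|q\|_2\le\sum_{j=0}^JC\Delta(J+2)\,r_j/\alpha_j\lesssim\sigma.$$

Let $\mathcal Q$ contain the normalizations of all nonzero vectors $q$, for the given runs and for the runs used in shuffles. Add the normalized indicators of nodes and patches, and $\hat p/\|\hat p\|_2$. A run has $n^{O(1)}$ ticks, so $|\mathcal Q|\le n^{O(1)}$.

Fix $g\in\mathcal Q^\circ$. At any moment at most $J+2$ nested runs are in progress. Each has at most $(J+1)m$ pending shuffle steps before it ends or reaches its next checkpoint. So the entire future consists of $O((J+2)^2m)$ stretches, each leading from a checkpoint to the end of its run. Conditioning on the start of each stretch shows that the expected remaining gain of $\langle g,Y\rangle$, given the past, is at most some $M\lesssim\sigma$.

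One tick gains at most $\max(2,\sqrt{\Delta s})\lesssim\sigma$, and we may assume this is also at most $M$. Apply Markov's inequality at the successive times when the total first exceeds $3M,6M,\dots$, as in Khas'minskii's lemma. This gives $\mathbb P(\langle g,Y\rangle>3Mi)\le2^{-i}$ for all $i\ge1$, which proves the lemma. ∎

From now on, the runs we start have length $r_J$ and initial law $\pi/\pi(V)$. We will use at most $n^2+2$ of them, chosen without reference to $\mathcal Q$, and $\mathcal Q$ is the list that Lemma 10 gives for them. Put $\omega=r_J/\pi(V)$. Since $r_J\ge2\sigma\alpha_J\ge\|p\|_2^2$, we have $\omega\ge1$. By stationarity and (W1),
$$\mathbb EY\le(J+2)\,\omega\,\hat p.\tag{10}$$

We will cut these runs into disjoint pieces. The *intensity* of a set of possible pieces is the expected number of pieces that belong to it. A run has $n^{O(1)}$ pieces, and the count of each is at most $Y$. So Lemmas 10 and 8(a) give the following.

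**(W3)** Draw a piece from the intensity measure, restricted to a set of intensity at least $n^{-O(1)}$ and normalized. Its count vector has $\mathcal Q$-norm $\lesssim\sigma$. The same holds for mixtures of our runs.

In the next two lemmas, $\epsilon>0$ is a small absolute constant, fixed in the final assembly.

**Lemma 11 (Blobs).** *There is a random count vector $Y$, called a blob, with connected support and a root in that support, such that*
$$\mathbb EY\lesssim\hat p/h,\qquad\|Y\|_{\mathcal Q}\lesssim\sigma.$$
*The root has law $\nu\le8\Delta p/k$. With probability at least $1-\epsilon$ the blob is good, meaning that its support has $\gtrsim\ell$ nodes.*

*Proof.* Take the run with $f=0$. Its own ticks make $\omega p_v/|B(v)|$ marks at $v$ on average. Cut the run after every $b$-th such mark, and discard the incomplete last piece. The total intensity is at least $\omega k/(\Delta sb)-1\ge\omega h$.

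Draw a piece from the normalized intensity, and root it at a uniformly chosen one of its $b$ own marks. The bounds on $Y$ follow from (10) and (W3). Also $\nu(v)\le p_v/(sbh)\le8\Delta p_v/k$.

If $b=1$, the support contains a patch, which has at least $s\ge\ell/2$ nodes. If $b\ge2$, then $s=\sigma^2$. Each mark in a patch $B$ adds at least $\sigma$ to $\langle\mathbf 1_B/\sqrt{|B|},Y\rangle$. By the bound on $\|Y\|_{\mathcal Q}$ and a union bound, with probability at least $1-\epsilon$ every patch receives $\lesssim1$ marks. The support then contains $\gtrsim b$ patches, and so $\gtrsim\ell$ nodes. ∎

**Lemma 12 (Links).** *Suppose $h\ge2$. For each pair $u,v$ in the support of $\nu$ there is a random count vector $Y$, called a link, which is declared good or bad. A bad link is zero. A good link has connected support containing $u$ and $v$, except that it is zero when $u=v$. If $u,v$ are drawn independently from $\nu$, then*
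$$\mathbb P(\text{good})\ge1-\epsilon,\qquad\mathbb EY\lesssim\hat p/h,\qquad\|Y\|_{\mathcal Q}\lesssim\sigma.$$

*Proof.* Let $D=h\,\nu\otimes\nu$. For $p(A)\le k/2$,
$$D(A,A^c)\le8\Delta h\,p(A)/k\le2\Phi\,p(A)\le2c_p(A).$$
By (R), with every $D_i$ equal to $D$, this demand is routable with some congestion $1\le R\le C\log n$.

Fix $\theta$ and take the run with the current (8), for which $\|z\|_1\le h$. Cut it at the flips of its own sign, and call the pieces *hops*. Let $\mathcal M_\theta$ be their intensity divided by $\omega$. The expected number of flips from the state $(v,\xi)$ is $\omega(\xi z(v))_+/2$. So $\mathcal M_\theta$ has mass at most $1+h/2\le h$. By (10), the integral of the count vector against $\mathcal M_\theta$ is at most $(J+2)\hat p$.

Summation by parts gives
$$\sum_{\text{hops}}\xi\cdot\big(\theta(\text{end})-\theta(\text{start})\big)=\xi_{r_J}\theta(X_{r_J})-\xi_0\theta(X_0)+2\sum_{\text{flips from }(v,\xi)}\xi\,\theta(v).$$
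The right side has expectation $\omega\langle z,\theta\rangle$. Thus the endpoint measure $H_\theta$ of $\mathcal M_\theta$ satisfies $H_\theta[d_\theta]\ge D[d_\theta]/(2R)$.

Lemma 7 now gives a mixture $\mathcal M$ of at most $n^2+1$ of the measures $\mathcal M_\theta$. Give each unordered pair of nodes a capacity equal to the $\mathcal M$-mass of hops with those endpoints. In this network $D$ is routable with congestion $O(\log^2n)$.

To draw a link from $u$ to $v$, choose a route in proportion to the flow of this commodity. Replace each pair on the route by an independent hop drawn from $\mathcal M$ conditioned on those endpoints, and add the counts. When $u,v\sim\nu$, the intensity of the hops used is at most $O(\log^2n)\,\mathcal M/h$. Hence the mean count is $\lesssim\hat p/h$, and the mean number of hops is $O(\log^2n)$.

Declare the link bad, and replace it by zero, if it has more than $C\log^2n$ hops or uses a pair of capacity below $n^{-C}$. For large $C$ this has probability at most $\epsilon$. Given a good route, (W3) and subadditivity give $\|Y\|_{\mathcal Q}\lesssim\sigma$. ∎

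#### Assembling the subgraph

Fix an expander $F$ on $h$ nodes, with degree bounded above and conductance bounded below by absolute constants. If $h=1$, it is a single node. There is an absolute $\epsilon_1\in(0,1)$ such that deleting fewer than $\epsilon_1h$ nodes and edges of $F$ leaves a component with at least $h/2$ nodes. Indeed, breaking $F$ into parts of size at most $h/2$ cuts $\Omega(h)$ edges.

Draw independent blobs, one for each node of $F$. Given their roots, draw independent links between the roots, one for each edge of $F$. Call the blobs and links *units*, and let $Y$ be their sum.

The edges of $F$ split into $O(1)$ matchings, and the links within a matching are independent. So the units form $O(1)$ families of independent vectors. We have $\mathbb EY\lesssim\hat p$, and $\langle g,\hat p\rangle\le\|\hat p\|_2\lesssim\sigma$ on $\mathcal Q^\circ$. Lemma 8(b) gives $\|Y\|_{\mathcal Q}\lesssim\sigma$.

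For small enough $\epsilon$ and suitable $L_1,L_2\lesssim1$, each of the following has probability at least $0.9$.

1. Fewer than $\epsilon_1h/2$ units are bad. This is Markov's inequality.
2. The support $Z$ of $Y$ has at most $L_1k$ nodes. This is Markov's inequality with $\|\hat p\|_1\lesssim k$.
3. Every node lies in at most $L_2$ units. This is Chernoff's bound within each family, with $\|\hat p\|_\infty\lesssim1$, and a union bound over nodes.

Condition on all three. Put
$$\Phi'=\frac{\epsilon_1h}{2L_1L_2k\log_2n}\gtrsim\Phi.$$
Starting from $Z$, repeatedly split any part of internal conductance less than $\Phi'$ along a cut that shows this. Charging each cut to its smaller side, we cut at most $\Phi'|Z|\log_2n$ edges. By items 2 and 3, at most $\epsilon_1h/2$ units contain both ends of a cut edge.

Delete these units and the bad units from $F$. A component with at least $h/2$ nodes survives. Its blobs and links form a connected set that lies in a single final part $S$. By construction $\phi(S)\ge\Phi'$. The set $S$ contains at least $h/2$ good blobs, so item 3 gives $|S|\gtrsim h\ell\gtrsim k$.

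Finally, $\mathbf 1_S\le Y$, and by Lemma 8(a) the conditioning costs only a constant factor in $\|Y\|_{\mathcal Q}$. This proves (7), and with it Theorem 3. ∎

### Proof of Theorem 5

Let $G$ be the rook's graph. Its nodes are the cells of an $N\times N$ matrix, and two cells are adjacent if they share a line, that is, a row or a column. Thus $\Delta=2(N-1)$. We first show that
$$\mu^*(K,\Phi)\le CN^{1/3}\sqrt{\log N}/\Phi\qquad\text{for all }K\ge2N.\tag{11}$$

View $S\in\mathcal C(K,\Phi)$ as the edge set of a bipartite graph on the lines. Let $q$ be the largest minimum degree of a subgraph of it. By repeatedly removing a line of least degree, assign each cell to one of its two lines so that every line is assigned at most $q$ cells. Group the cells by their other line.

Each group has at most $N\le|S|/2$ cells. So at least $\Phi|S|/2$ adjacent pairs of cells lie in different groups. In any such pair, one cell is assigned to the common line, so there are at most $2q|S|$ such pairs. Hence $q\ge\Phi/4$. It follows that, for some $r$, a submatrix with $r$ lines contains at least $r\Phi/8$ cells of $S$.

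If $r\le N^{2/3}$, the normalized sum over this submatrix has mean at least $\mu\Phi/4$, and there are at most $(2N+1)^{N^{2/3}}$ such submatrices to scan. If $r>N^{2/3}$, the normalized sum of all entries has mean at least $\mu\Phi N^{-1/3}/8$. Combining these two tests proves (11).

We now use the biclustering lower bound of [10, Section 6.2], which strengthens [9]. Assume the planted clique conjecture, and let $0<b<1$ and $a>\max(0,2b-1)$. Then there is a sequence $(N,k,\mu)$ with $k=N^{b+o(1)}$ and $\mu=N^{-a+o(1)}$ along which the following holds. In testing Gaussian noise against noise plus $\mu$ on a uniformly random $k\times k$ submatrix, every randomized polynomial-time test has total error at least $1-o(1)$.

Take $b=3/5$, $a=7/30$, $K=k^2$ and $\Phi=k/2$. A $k\times k$ submatrix induces a rook's graph with Laplacian spectral gap $k$, so its internal conductance is at least $k/2$. It therefore belongs to $\mathcal C(K,\Phi)$, and efficient tests have risk at least $1-o(1)$ on this class.

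On the other hand, with $L=\Delta^{1/100}$ we have $K/L\ge2N$ for large $N$. Then (11) gives
$$L\,\mu^*(K/L,\Phi/L)\le N^{1/50-8/30+o(1)}\le\mu.\qquad∎$$
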